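\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newcommand{\T}{\mathrm{T}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\us}{\underline{s}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Order-Optimal Contraction Metrics for Primal-Dual Gradient Optimization with Inequality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contraction of the discrete-time primal-dual gradient iteration on the augmented Lagrangian is usually certified by a constant Riemannian metric. This paper determines what that restriction costs. Let $\kappa$ and $\chi$ be the condition numbers of the objective and of the Gram matrix of the inequality constraints. With the best step-sizes and the best constant metric, the worst-case contraction factor is $1-1/T$ with $T$ of exact order $\max\{\kappa,(\kappa\chi)^{2/3},\kappa^{1/2}\chi^{3/4}\}$. An explicit non-Euclidean norm with a saturated cross term reduces the order of $T$ to $\max\{\kappa,\kappa^{1/3}\chi^{2/3}\}$. This order is optimal among all norms and all state-dependent Riemannian or Finsler metrics that are uniformly equivalent to the Euclidean one. The obstruction is a wave of inactive constraints that travels around a cycle. All constants are independent of the dimension.
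\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} consider the optimization problem
\begin{equation}\label{OP}
\min_{x\in\mathbb{R}^n}\ f(x)\qquad\text{s.t.}\quad Ax\le b,
\end{equation}
where $f$ is smooth and strongly convex with condition number $\kappa$, and $A\in\mathbb{R}^{p\times n}$ is such that $AA^\T$ has condition number $\chi$. Primal-Dual Gradient Optimization (PDGO) takes a descent step in $x$ and an ascent step in the multiplier $\lambda$ on the augmented Lagrangian of \eqref{OP}. With step-sizes $\alpha,\beta>0$ and penalty parameter $\gamma>0$, it reads
\begin{subequations}\label{PDGO}
\begin{align}
y^k&=\left[\gamma(Ax^k-b)+\lambda^k\right]_+,\\
x^{k+1}&=x^k-\alpha\left(\nabla f(x^k)+A^\T y^k\right),\\
\lambda^{k+1}&=\lambda^k+\tfrac{\beta}{\gamma}\left(y^k-\lambda^k\right).
\end{align}
\end{subequations}
We write $\xi=(x,\lambda)$ and $\xi^{k+1}=\varPhi(\xi^k)$.

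\subsection*{Background}

Contraction theory \cite{LS} asks for a metric in which every pair of trajectories approaches geometrically. This is more than convergence to the optimizer. It yields robustness to errors and bounds on the tracking of time-varying problems, with constants governed by the contraction factor $\tau$ \cite{Dav,Dirren}.

Su, Shi and Sun \cite{SSS} brought this point of view to \eqref{PDGO}. They set up the analysis on a Riemannian manifold, then take the metric to be constant, and design the step-sizes to suit it. This raises a question: \emph{how fast can PDGO contract in a constant Riemannian metric, and how much faster can it contract in any other geometry?} For a linear iteration there is nothing to gain, because constant metrics approach the spectral radius. The Jacobian of \eqref{PDGO}, however, switches with the active set, and the two questions turn out to have different answers.

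\subsection*{Literature review}

In \cite{QL}, Qu and Li proved global exponential stability of the continuous-time version of \eqref{PDGO} with a quadratic Lyapunov function containing the cross term $\lambda^\T Ax$. They listed tighter rates for inequality constraints as future work. Further quadratic and frequency-domain certificates for the flow appear in \cite{DKJ,DJ,LZN}, and its contractivity in a constant metric is shown in \cite{Dav}.

In discrete time, geometric convergence is studied in \cite{DHDJ,ML}, and the closest work is \cite{SSS}. The conditions on $c_1$ and $c_3$ in Theorem 2 of \cite{SSS} limit the value of $1-\tau^2$ stated there to at most $1/(64\kappa\chi^5)$. In \cite{Dirren}, contraction in weighted Euclidean norms is proved for preconditioned primal-dual methods under the same kind of assumptions. Methods with momentum, such as \cite{CSR}, come with accelerated convergence to the solution. These are different iterations, and we know of no matching upper and lower bounds for the contraction of \eqref{PDGO}.

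Several of our tools have precedents. Finsler and non-Euclidean contraction are developed in \cite{FS,PDB}, and stable switched systems without a quadratic Lyapunov function are classical \cite{DM}. In \cite{BNP}, a Lyapunov function with a nonlinear cross term proves semiglobal stability of the Arrow--Hurwicz--Uzawa iteration. Preconditioned cross terms are familiar from hypocoercivity \cite{DMS}. The necessity of a frequency condition for constant metrics is a standard use of the S-lemma \cite{PT}; see \cite{SB} for a recent application to contraction. Rotating trajectories serve as worst cases for momentum methods in \cite{GTD,PS}, and curvature is prescribed along a trajectory in \cite{AK}.

\subsection*{Contribution}

We answer both parts of the question up to absolute constants. Define
\begin{equation}\label{TT}
T_R=\max\left\{\kappa,\ (\kappa\chi)^{2/3},\ \kappa^{1/2}\chi^{3/4}\right\},\qquad
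T_F=\max\left\{\kappa,\ \kappa^{1/3}\chi^{2/3}\right\}.
\end{equation}
After optimizing over $\alpha,\beta,\gamma$, the worst-case value of $1-\tau$ is of order $1/T_R$ for constant Riemannian metrics (Theorem 1). It is of order $1/T_F$ for arbitrary distances equivalent to the Euclidean one (Theorem 2). Table \ref{tab} compares the two. The step-sizes and metrics attaining these orders are explicit, and the lower bounds allow the metric to depend on all problem data. The main new constructions are the norm \eqref{FNorm} and the traveling wave of Lemma 5.

\begin{table}[ht]
\centering
\caption{Order of $1/(1-\tau)$ for optimally tuned PDGO}\label{tab}
\begin{tabular}{lcccc}
\toprule
& $\chi\le\sqrt\kappa$ & $\sqrt\kappa\le\chi\le\kappa$ & $\kappa\le\chi\le\kappa^2$ & $\chi\ge\kappa^2$\\
\midrule
Constant Riemannian metrics & $\kappa$ & $(\kappa\chi)^{2/3}$ & $(\kappa\chi)^{2/3}$ & $\kappa^{1/2}\chi^{3/4}$\\
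General metrics & $\kappa$ & $\kappa$ & $\kappa^{1/3}\chi^{2/3}$ & $\kappa^{1/3}\chi^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Outline}

Section \ref{Pre} fixes the class of metrics and normalizes the iteration. Section \ref{Main} states the two theorems, Section \ref{Ex} illustrates them, and Section \ref{Con} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{Pre}

\subsection{Notational Conventions}

The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\Lip$ is the Euclidean Lipschitz constant. The positive part $[\cdot]_+$ acts entrywise, $\mathbf 1$ is the all-ones vector, and $\ii=\sqrt{-1}$. Symmetric matrices are compared in the semidefinite order. A superscript $+$ marks a value after one step. Constants implied by $O(\cdot)$ are absolute, and $u\asymp v$ means that $u/v$ lies between two positive absolute constants.

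\subsection{Contraction Theory}

A distance $d$ on $\mathbb{R}^{n+p}$ is \emph{admissible} if
\[
\underline c\,|\xi-\xi'|\le d(\xi,\xi')\le\overline c\,|\xi-\xi'|\qquad\text{for all }\xi,\xi'
\]
with some $\underline c,\overline c>0$. Both $d$ and these constants may depend on the problem and the step-sizes. Every norm is admissible. So is the geodesic distance of every Riemannian metric with $\underline c^2\I\le M(\xi)\le\overline c^2\I$, and likewise for Finsler metrics. A constant Riemannian metric is a norm of the form $|\xi|_M=(\xi^\T M\xi)^{1/2}$.

We say that $\varPhi$ \emph{contracts with factor} $\tau\in[0,1)$ in $d$ if $d(\varPhi(\xi),\varPhi(\xi'))\le\tau d(\xi,\xi')$ for all $\xi,\xi'$.

\textit{Lemma 1:} If $\varPhi$ contracts with factor $\tau$ in an admissible distance, then $\Lip(\varPhi^k)\le(\overline c/\underline c)\tau^k$ for all $k$. If $\varPhi$ is also differentiable at its fixed point, the Jacobian there has spectral radius at most $\tau$.

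\textit{Proof:} Iterate the contraction inequality. The $k$-th power of the Jacobian at the fixed point is the Jacobian of $\varPhi^k$, so its norm is at most $\Lip(\varPhi^k)$. $\hfill\blacksquare$

\subsection{Optimization}

Fix $0<\mu<L$ and $0<\underline\sigma\le\overline\sigma$, and put $\kappa=L/\mu$ and $\chi=\overline\sigma/\underline\sigma$. The parameters $\alpha,\beta,\gamma$ may depend on these four numbers. The dimensions $n$ and $p$ are arbitrary.

\textit{Assumption 1:} $f$ is twice continuously differentiable and $\mu\I\le\nabla^2f\le L\I$.

\textit{Assumption 2:} $\underline\sigma\I\le AA^\T\le\overline\sigma\I$.

The proofs use the \emph{normalized coordinates} $x/\sqrt\alpha$, $\lambda/\sqrt\gamma$, $y/\sqrt\gamma$. In them, \eqref{PDGO} has the same form with $(\alpha,\beta,\gamma)$ replaced by $(1,\theta,1)$, the objective by $f(\sqrt\alpha\,\cdot)$, and $(A,b)$ by $(B,\sqrt\gamma\,b)$, where
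\begin{equation}\label{norml}
\theta=\beta/\gamma,\quad B=\sqrt{\alpha\gamma}\,A,\quad m=\alpha\mu,\quad \ell=\kappa m,\quad s=\alpha\gamma\overline\sigma,\quad \us=s/\chi .
\end{equation}
The assumptions then say that the Hessian lies between $m\I$ and $\ell\I$, and that $\us\I\le BB^\T\le s\I$. Let $\Theta(H,\varPsi)$ be the linear map $(x,\lambda)\mapsto(x^+,\lambda^+)$ given by
\begin{equation}\label{diff}
y=\varPsi(Bx+\lambda),\qquad x^+=x-Hx-B^\T y,\qquad \lambda^+=\lambda+\theta(y-\lambda).
\end{equation}
Throughout, $\varPsi$ is diagonal with entries in $[0,1]$. We call it a \emph{vertex} if its entries are $0$ or $1$. Since $\Theta$ is affine in $\varPsi$, each $\Theta(H,\varPsi)$ is a convex combination of its values at vertices. The following representation is the one used in \cite{QL,SSS}.

\textit{Lemma 2:} In normalized coordinates, for all $\xi,\xi'$ there are $\varPsi$ and a symmetric $H$ with $m\I\le H\le\ell\I$ such that $\varPhi(\xi)-\varPhi(\xi')=\Theta(H,\varPsi)(\xi-\xi')$.

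\textit{Proof:} Take for $H$ the average of the Hessian over $[x',x]$, and for the entries of $\varPsi$ the difference quotients of $[\cdot]_+$. $\hfill\blacksquare$

\section{Main Results}\label{Main}

Both theorems use the following parameters, with $T=T_R$ or $T=T_F$:
\begin{equation}\label{steps}
\alpha=\frac1{4\mu}\max\left\{\frac1T,\frac{\chi}{T^2}\right\},\qquad
\gamma=\frac1{16\alpha\overline\sigma},\qquad \nu=\frac1{128\,T}.
\end{equation}
Both lower bounds start from the test problem
\begin{equation}\label{test}
f(x)=\tfrac12\left(\mu x_1^2+\mu x_2^2+Lx_3^2\right),\qquad
A=\diag(\overline\sigma,\underline\sigma,\underline\sigma)^{1/2}.
\end{equation}
The next lemma records what its fully inactive and fully active modes require of arbitrary step-sizes.

\textit{Lemma 3:} Let $\alpha,\beta,\gamma>0$. Suppose that the maps $\Theta(H,0)$ and $\Theta(H,\I)$ of problem \eqref{test} have spectral radius at most $1-r<1$. Then
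\begin{equation}\label{frozen}
r\le m<\frac2\kappa,\qquad r\le\theta<2,\qquad s<4,\qquad(\theta-1)s<m,\qquad r\le\frac{2\theta s}{\kappa\chi m}.
\end{equation}

\textit{Proof:} Both maps split into three $2\times2$ blocks, indexed by $(h,\sigma)=(m,s),(m,\us),(\ell,\us)$. The inactive blocks are $\diag(1-h,1-\theta)$, which gives the first two claims. The active blocks are
\[
\begin{bmatrix}1-h-\sigma&-\sqrt\sigma\\ \theta\sqrt\sigma&1\end{bmatrix}.
\]
For $(h,\sigma)=(m,s)$, the trace exceeds $-2$ and the determinant is less than $1$, which gives the next two claims. For $(h,\sigma)=(\ell,\us)$, with eigenvalues $z_1,z_2$, the numbers $1-z_1$ and $1-z_2$ have sum $\ell+\us$ and product $\theta\us$. One has modulus at least $\ell/2$ and both have modulus at least $r$. Hence $r\ell/2\le\theta\us$. $\hfill\blacksquare$

\subsection{Constant Riemannian Metrics}

\textit{Theorem 1:} (i) Choose \eqref{steps} with $T=T_R$, and $\beta=\gamma\sqrt{\alpha\mu}/2$. For every problem satisfying Assumptions 1 and 2, PDGO contracts with factor $1-1/(1280\,T_R)$ in the constant metric
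\begin{equation}\label{RMetric}
M=\begin{bmatrix}\I/\alpha&F^\T\\F&\I/\beta\end{bmatrix},\qquad
F=A+\frac{\nu}{2\alpha\beta}(AA^\T)^{-1}A .
\end{equation}

(ii) Let $\alpha,\beta,\gamma>0$ and $b$ be arbitrary. If PDGO for problem \eqref{test} contracts with factor $\tau$ in some constant Riemannian metric, then
\begin{equation}\label{Rlower}
\beta^2\overline\sigma\le64\gamma\mu\qquad\text{and}\qquad\tau\ge1-\frac{24}{T_R}.
\end{equation}

\subsection{General Metrics}

The restriction on $\beta$ in \eqref{Rlower} can be traced to the cross term $\lambda^\T Ax$. When constraint $i$ is inactive, $\lambda_i$ decays regardless of $(Ax)_i$. The product $\lambda_i(Ax)_i$ may then change by much more than the energy dissipated in $\lambda_i$. We therefore replace the product $tu$ by
\begin{equation}\label{phi}
\phi(t,u)=\tfrac12\sgn(tu)\left(t^2-\big[\,|t|-|u|\,\big]_+^2\right),
\end{equation}
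which is close to $tu$ for $|u|\ll|t|$ and saturates once $|u|\ge|t|$.

\textit{Theorem 2:} (i) Choose \eqref{steps} with $T=T_F$, and $\beta=\gamma/4$. For every problem satisfying Assumptions 1 and 2,
\begin{equation}\label{FNorm}
|\xi|_\star^2=\frac{|x|^2}\alpha+\frac{|\lambda|^2}\beta
+\frac2\gamma\sum_{i=1}^p\phi\big(\lambda_i,\gamma(Ax)_i\big)
+\frac\nu{\alpha\beta}\lambda^\T(AA^\T)^{-1}Ax
\end{equation}
defines a norm, and PDGO contracts in it with factor $1-1/(1280\,T_F)$.

(ii) There is an absolute constant $C$ with the following property. For all $\alpha,\beta,\gamma>0$ there is a problem satisfying Assumptions 1 and 2, with at most $T_F+3$ variables, for which no admissible distance gives a contraction factor smaller than $1-C/T_F$.

\textit{Remark 1:} The squares of both norms lie between $3/4$ and $5/4$ times $|x|^2/\alpha+|\lambda|^2/\beta$. The fixed point of $\varPhi$ is the KKT pair of \eqref{OP}, so Theorem 2 gives relative accuracy $\epsilon$ in this weighted Euclidean norm after $O(T_F\log(2/\epsilon))$ iterations. The lower bounds concern pairs of trajectories. They do not exclude faster convergence to the fixed point.

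\textit{Remark 2:} Neither norm depends on $f$ or $b$, so contraction persists when these vary with $k$. The upper bounds use only that $[\cdot]_+$ acts entrywise with slopes in $[0,1]$. They therefore also cover mixed equality and inequality constraints, where $[\cdot]_+$ is omitted on the equality rows and Assumption 2 is imposed on the stacked matrix.

\section{Examples}\label{Ex}

We evaluate the theorems in two regimes. No simulation is involved.

\subsection{Ill-Conditioned Objective}

Let $\chi\le\kappa$. The parameters of Theorem 2 become
\[
\alpha=\frac1{4L},\qquad\gamma=\frac L{4\overline\sigma},\qquad\beta=\frac L{16\overline\sigma},
\]
and $1-\tau$ has the order $1/\kappa$ of unconstrained gradient descent. For $\kappa>4096$ these parameters violate the first inequality in \eqref{Rlower}. On the quadratic program \eqref{test}, PDGO then contracts at the optimal order in the norm \eqref{FNorm}, although it is not a contraction in any constant Riemannian metric. For $\chi=\kappa$, retuning for a constant metric achieves only the order $\kappa^{-4/3}$.

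\subsection{Ill-Conditioned Constraints}

Fix $\kappa$ and let $\chi\to\infty$. The best value of $1-\tau$ is of order $\chi^{-3/4}$ for constant metrics and $\chi^{-2/3}$ in general. The fixed active sets of Lemma 3 give only $r^2\le rm<16/(\kappa\chi)$, an obstruction of order $\chi^{-1/2}$. The exponent $2/3$ comes from switching.

In the hard instance, two multipliers nearly lie in the kernel of $A^\T$, together with many small multipliers that follow them. The followers are switched off in cyclic order, each around the time it would cross zero. This makes the two leading multipliers rotate faster than the primal variable can respond. The primal variable stays small, so the strong convexity of $f$ removes little energy.

\section{Conclusion}\label{Con}

We have found the best worst-case contraction rate of inequality constrained PDGO, up to absolute constants, both for constant Riemannian metrics and for all admissible distances. Constant metrics lose an unbounded factor as $\chi^2/\kappa\to\infty$. One explicit norm recovers this factor, and state dependence gives no further gain in order. The numerical constants have not been optimized. The hard instance uses a growing number of constraints, and the optimal order for general metrics with a fixed number of constraints remains open.

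\appendices

\section{Proof of Theorem 1}

The upper bounds in both theorems follow from one lemma, proved in Appendix \ref{AppL4}. In normalized coordinates, let
\[
V=V_0+2V_1+\frac\nu\theta V_2,\qquad V_0=|x|^2+\frac{|\lambda|^2}\theta,\qquad V_2=\lambda^\T(BB^\T)^{-1}Bx .
\]

\textit{Lemma 4:} Let $s=1/16$, $\ell\le1/4$, $\theta\le1/4$ and
\begin{equation}\label{nu}
0<8\nu\le\min\left\{m,\ \theta,\ \theta\us/\ell,\ \sqrt{m\us}\right\}.
\end{equation}
Suppose that either
\begin{itemize}
\item[(R)] $V_1=\lambda^\T Bx$ and $\theta^2\le m$, or
\item[(F)] $V_1=\sum_i\phi(\lambda_i,(Bx)_i)$.
\end{itemize}
Then $\sqrt V$ is a norm and $\frac34V_0\le V\le\frac54V_0$. Moreover, $V(\Theta(H,\varPsi)\xi)\le(1-\nu/5)V(\xi)$ for all $\xi$, all $\varPsi$ and all $m\I\le H\le\ell\I$.

\textit{Part (i).} Both $T=T_R$ and $T=T_F$ satisfy $T\ge\kappa$ and $T^3\ge\kappa\chi^2$, hence $T^2\ge\kappa\chi$. In both cases \eqref{steps} therefore gives
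\begin{equation}\label{common}
s=\frac1{16},\qquad\ell\le\frac14,\qquad m\ge\frac1{4T},\qquad\sqrt{m\us}\ge\frac1{8T},\qquad 8\nu=\frac1{16T}.
\end{equation}
Now let $T=T_R$, so that $\theta=\sqrt m/2\in[m,1/4]$. From $T^3\ge\kappa^2\chi^2$ and $T^4\ge\kappa^2\chi^3$ we get $4m\le T^2/(\kappa\chi)^2$. Thus
\[
\frac{\theta\us}\ell=\frac1{32\kappa\chi\sqrt m}\ge\frac1{16T}.
\]
Case (R) of Lemma 4 applies, and in the original coordinates $V=\xi^\T M\xi$. Lemma 2 gives the factor $\sqrt{1-\nu/5}\le1-1/(1280\,T)$.

\textit{Part (ii).} Put $r=1-\tau$. For $\varPsi=0$ and for $\varPsi=\I$, the map $\varPhi$ is affine with linear part $\Theta(H,\varPsi)$ on a nonempty open set. These two linear maps thus have norm at most $\tau$ in the given metric $M$, and \eqref{frozen} holds.

Restrict $M$ to the invariant plane of the block $(m,\sigma)$, where $\sigma\in\{s,\us\}$. For real $x,\lambda,y$ put $w=\sqrt\sigma x+\lambda-y$ and
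\[
\mathcal Q=\tau^2|(x,\lambda)|_M^2-\big|\big((1-m)x-\sqrt\sigma y,\ (1-\theta)\lambda+\theta y\big)\big|_M^2 .
\]
If $yw\ge0$, then $y=\psi(\sqrt\sigma x+\lambda)$ for some $\psi\in[0,1]$, and so $\mathcal Q\ge0$ by convexity. The S-lemma \cite{PT} states that if a real quadratic form $\mathcal Q_1$ is nonnegative wherever a form $\mathcal Q_2$ is, and $\mathcal Q_2$ is positive somewhere, then $\mathcal Q_1\ge\varsigma\mathcal Q_2$ for some $\varsigma\ge0$. Hence $\mathcal Q\ge\varsigma yw$ on $\mathbb R^3$.

For nonreal $z$, take $y=1$, $x=-\sqrt\sigma/(z-1+m)$ and $\lambda=\theta/(z-1+\theta)$. The successor of $(x,\lambda)$ is $z(x,\lambda)$, and $w=-g_\sigma(z)$, where
\[
g_\sigma(z)=\frac\sigma{z-1+m}+\frac{z-1}{z-1+\theta}.
\]
Adding the inequality $\mathcal Q\ge\varsigma yw$ for the real and imaginary parts gives $(\tau^2-|z|^2)|(x,\lambda)|_M^2\ge-\varsigma\re g_\sigma(z)$. Therefore
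\begin{equation}\label{circle}
\re g_\sigma(z)>0\qquad\text{for all nonreal $z$ with }|z|>\tau .
\end{equation}

We first show that
\begin{equation}\label{first}
\theta^2s\le64m,
\end{equation}
which is the first inequality in \eqref{Rlower}. If $m\ge\theta^2/16$, this follows from $s<4$. Otherwise $m<1/4$, and we may choose $|z|=1$ with $|z-1|^2=4m$, so that $\re(z-1)=-2m$. Then
\[
0<\re g_s(z)=-\frac s{4-3m}+\frac{4m-2m\theta}{\theta^2+4m(1-\theta)}\le-\frac s4+\frac{16m}{3\theta^2},
\]
and \eqref{first} follows.

Next take $z=1-r/2+\ii\omega$ with $\omega^2=r\theta/8$. Since $r\le\theta$,
\[
0<\re g_{\us}(z)\le\frac{m\us}{\omega^2}+\frac{\omega^2-\frac r2(\theta-\frac r2)}{(\theta-\frac r2)^2+\omega^2}
\le\frac{8m\us}{r\theta}-\frac r{9\theta}.
\]
Consequently
\begin{equation}\label{second}
r^2\le72m\us\le288m/\chi .
\end{equation}
The last inequality in \eqref{frozen}, together with \eqref{first} and $s<4$, gives $r^2\le1024/(\kappa^2\chi^2m)$. Multiplying this by $r\le m$ and by \eqref{second}, respectively, yields
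\[
r^3\le\frac{1024}{\kappa^2\chi^2},\qquad r^4\le\frac{288\cdot1024}{\kappa^2\chi^3}.
\]
With $r<2/\kappa$, these bounds give $r\le24/T_R$. $\hfill\blacksquare$

\section{Proof of Theorem 2}

\textit{Part (i).} Here $T=T_F$ and $\theta=1/4\ge m$, and \eqref{common} holds. From $T^2\ge\kappa\chi$ and $T^3\ge\kappa\chi^2$ we get $4m\le T/(\kappa\chi)$. Thus
\[
\frac{\theta\us}\ell=\frac1{64\kappa\chi m}\ge\frac1{16T}.
\]
Case (F) of Lemma 4 applies. Since $\phi$ is homogeneous of degree two, $V$ equals \eqref{FNorm} in the original coordinates. Lemma 2 gives the stated factor.

\textit{Part (ii).} We use two lemmas, proved in Appendices \ref{AppL5} and \ref{AppL6}. The first produces a slowly decaying solution of the switched system \eqref{diff}. The second shows that a single time-invariant problem exhibits every switching pattern.

\textit{Lemma 5:} There is an absolute constant $\eta\in(0,1/4]$ with the following property. Let $r<1$, $h$, $a$, $\theta$, $\us$ be positive, let $\omega=2\pi/N$ with $N\in\mathbb N$, and suppose that
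\begin{equation}\label{hyp}
r\le h\le\omega\le\eta a\sqrt r,\qquad h\theta\us\le\eta r\omega^2,\qquad4a\le\theta<2,\qquad(\theta-1)a\le h .
\end{equation}
Then there are a square matrix $B$ of order $N+2$ with $\us\I\le BB^\T\le4a\I$, matrices $\varPsi_k$, and a solution of $\xi^{k+1}=\Theta(h\I,\varPsi_k)\xi^k$ such that $|\xi^k|\ge\frac12(1-r/2)^k$ for all $k\ge0$.

\textit{Lemma 6:} Let $B$ be square and invertible, $m<h<\min\{\ell,1\}$ and $0<\theta<2$. There is a smooth objective with Hessian between $m\I$ and $\ell\I$ for which normalized PDGO, with constraint matrix $[B\ \ 0]$ (one zero column) and $b=0$, satisfies
\[
\Lip(\varPhi^k)\ge\left\|\Theta(h\I,\varPsi_{k-1})\cdots\Theta(h\I,\varPsi_0)\right\|
\]
for all $k\ge1$ and all $\varPsi_0,\dots,\varPsi_{k-1}$. Here $\Theta$ is formed with $B$.

Set $C=16/\eta$ and $r=C/T_F$. We may assume $r<1$. We may also assume that, for each of $b=\mathbf1$ and $b=-\mathbf1$, problem \eqref{test} contracts with a factor below $1-r$ in some admissible distance, since otherwise it is the required problem. Near the fixed point, all constraints are inactive when $b=\mathbf1$ and all are active when $b=-\mathbf1$. Lemmas 1 and 3 therefore give \eqref{frozen}. In particular $r<2/\kappa$, so $T_F>\kappa$ and
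\[
\kappa\chi^2r^3=C^3,\qquad\kappa\chi\ge\kappa^{1/2}\chi=(C/r)^{3/2}.
\]

Put $a=\theta s/16$ and choose $h$ with $m<h<\min\{2m,\ell\}$. By \eqref{frozen} we have $4a\le\theta$, $8a\le s$, $r\le h$ and $(\theta-1)a\le h$. The last inequality in \eqref{frozen} gives
\[
h\le\frac{64a}{\kappa\chi r}\le\eta^{3/2}a\sqrt r,\qquad
h\theta\us=\frac{16ah}\chi\le\frac{1024a^2}{\kappa\chi^2r}=\frac{\eta^3a^2r^2}4 .
\]
Take $N=\lceil2\pi/(\eta a\sqrt r)\rceil$. Then $\frac12\eta a\sqrt r\le\omega\le\eta a\sqrt r$, and all of \eqref{hyp} holds. Also $h\le\omega<1$.

Apply Lemma 6 to the matrix $B$ of Lemma 5. The resulting problem satisfies Assumptions 1 and 2, because $4a\le s$. It has $N+3$ variables, and $N=2\pi/\omega\le2\pi/r\le T_F$. Finally,
\[
\Lip(\varPhi^k)\ge\frac{(1-r/2)^k}{2|\xi^0|}\qquad\text{for all }k\ge1 .
\]
By Lemma 1, the contraction factor in any admissible distance is at least $1-r/2$. $\hfill\blacksquare$

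\section{Proof of Lemma 4}\label{AppL4}

\textit{Step 1: $\sqrt V$ is a norm.} The function $\phi$ is continuously differentiable, with
\begin{equation}\label{grad}
\partial_t\phi=\sgn(u)\min\{|t|,|u|\},\qquad\partial_u\phi=t-\sgn(t)\min\{|t|,|u|\}.
\end{equation}
This gradient is continuous and piecewise linear, with Jacobian entries in $\{0,\pm1\}$, so it is $2$-Lipschitz. Also $|\phi(t,u)|\le|tu|$.

We have $|\lambda||x|\le\frac12\sqrt\theta\,V_0$ and $\|B\|\le1/4$. Hence $2|V_1|\le V_0/8$ in both cases. The matrix $R=(BB^\T)^{-1}B$ satisfies $\|R\|\le\us^{-1/2}$, and \eqref{nu} gives $64\nu^2\le m\theta\us/\ell\le\theta\us$. Hence $\frac\nu\theta|V_2|\le V_0/16$. This proves the bounds on $V$.

In case (R), $V$ is a positive definite quadratic form. In case (F), write
\[
V=2\left(V_1+|\lambda|^2+|Bx|^2\right)+\left(V_0+\tfrac\nu\theta V_2-2|\lambda|^2-2|Bx|^2\right).
\]
The first bracket is convex, because $\phi(t,u)+t^2+u^2$ is. The second is a quadratic form bounded below by $(\frac{15}{16}-\frac12)V_0$, so it is convex too. Thus $V$ is convex, even, positive definite and homogeneous of degree two. Its square root is the gauge of the symmetric convex body $\{V\le1\}$, which is a norm.

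\textit{Step 2: the terms $V_0$ and $V_1$.} By convexity it suffices to prove the decay when $\varPsi$ is a vertex. In \eqref{diff}, put
\[
u=Bx,\qquad v=y-\lambda,\qquad\Delta=x^+-x=-Hx-B^\T y,\qquad\varepsilon=x^\T Hx .
\]
Then $m|x|^2\le\varepsilon$ and $|Hx|^2\le\ell\varepsilon\le\varepsilon/4$. For each $i$, either $v_i=u_i$, or else $y_i=0$ and $v_i=-\lambda_i$. Therefore
\begin{equation}\label{key}
u^\T y=v^\T y,\qquad\min\{|\lambda_i|,|u_i|\}\le|v_i| .
\end{equation}
The first relation gives
\begin{equation}\label{dV0}
V_0^+-V_0=-2\varepsilon-(2-\theta)|v|^2+|\Delta|^2 .
\end{equation}

In case (F), the arguments $(\lambda,u)$ of $V_1$ change by $(\theta v,B\Delta)$. The Lipschitz bound on $\nabla\phi$, formula \eqref{grad} and the second relation in \eqref{key} give
\[
V_1^+-V_1\le\lambda^\T B\Delta+|v|\left(\theta|v|+|B\Delta|\right)+\theta^2|v|^2+|B\Delta|^2 .
\]
In case (R),
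\[
V_1^+-V_1=\big(y-(1-\theta)v\big)^\T B\Delta+\theta v^\T u,
\]
and $\theta^2\le m$ implies $\theta|v||u|\le\frac14|v|\sqrt\varepsilon\le\frac18(|v|^2+\varepsilon)$. Using $\lambda=y-v$ and $|B\Delta|\le|\Delta|/4$, we obtain in both cases
\[
V_1^+-V_1\le y^\T B\Delta+\tfrac12|v||\Delta|+\tfrac5{16}|v|^2+\tfrac1{16}|\Delta|^2+\tfrac18\varepsilon .
\]
Moreover, $y^\T B\Delta=-|\Delta|^2-(Hx)^\T\Delta\le-|\Delta|^2+\frac12\sqrt\varepsilon|\Delta|$. Combining these bounds with \eqref{dV0},
\begin{equation}\label{dV01}
(V_0+2V_1)^+-(V_0+2V_1)\le-\tfrac74\varepsilon-\tfrac98|v|^2-\tfrac78|\Delta|^2+(\sqrt\varepsilon+|v|)|\Delta|\le-\tfrac12\left(\varepsilon+|v|^2\right).
\end{equation}
The last step uses $\sqrt\varepsilon|\Delta|\le\varepsilon+\frac14|\Delta|^2$ and $|v||\Delta|\le\frac12|v|^2+\frac12|\Delta|^2$.

\textit{Step 3: the term $V_2$.} Since $RB^\T=\I$ and $y=\lambda^++(1-\theta)v$,
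\begin{align*}
V_2^+-V_2&=-|\lambda^+|^2-(\lambda^+)^\T\big((1-\theta)v+RHx\big)+\theta v^\T Rx\\
&\le-\tfrac12|\lambda^+|^2+(1-\theta)^2|v|^2+\frac{\ell\varepsilon}{\us}+\frac{\theta|v|\sqrt\varepsilon}{\sqrt{m\us}} .
\end{align*}
Now $|\lambda^+|^2\ge\frac12|\lambda|^2-\theta^2|v|^2$ and $(1-\theta)^2+\theta^2/2\le1$. By \eqref{nu},
\[
\frac\nu\theta\left(V_2^+-V_2\right)\le-\frac\nu{4\theta}|\lambda|^2+\frac18\left(|v|^2+\varepsilon+|v|\sqrt\varepsilon\right)
\le-\frac\nu{4\theta}|\lambda|^2+\frac3{16}\left(\varepsilon+|v|^2\right).
\]
Adding \eqref{dV01} gives $V^+-V\le-\frac14\varepsilon-\frac\nu{4\theta}|\lambda|^2\le-\frac\nu4V_0\le-\frac\nu5V$. $\hfill\blacksquare$

\section{Proof of Lemma 5}\label{AppL5}

The implied constants below do not depend on $\eta$, which is taken small enough for finitely many inequalities to hold. Put
\[
\delta=\sqrt{\omega/a},\qquad\rho=1-r/2,\qquad z=\rho e^{\ii\omega},\qquad D=\frac{z-1}{z-1+\theta},\qquad E=z-1+h .
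\]
By \eqref{hyp}, we have $a<1/2$, $\delta^2\le\eta$, $1-\rho\le\omega/2$, $\omega/\theta\le\delta^2/4$ and $\theta\le1+\delta^2$. Hence
\begin{equation}\label{sizes}
|z-1|\le2\omega,\qquad\frac\omega2\le\im z\le|E|\le3\omega,\qquad\frac\theta2\le|z-1+\theta|\le2\theta .
\end{equation}
In particular $D=O(\omega/\theta)=O(\delta^2)$ and $DE/a=O(\delta^4)$. Let $J=\lceil\delta/\omega\rceil$. Then
\[
\delta\le\omega J\le2\delta,\qquad1/\delta\le aJ\le2/\delta,\qquad2J<N .
\]
We call the indices $-J\le j<J$, taken modulo $N$, the \emph{window}.

\textit{Step 1: one periodically switched follower.} For real $t$ put $\zeta=t-\ii$ and
\[
S_j=\re(\zeta e^{\ii\omega j})=\sin\omega j+t\cos\omega j .
\]
Consider the real recursion
\begin{equation}\label{fol}
\rho U_{j+1}=(1-h)U_j-a(Y_j-S_j),\qquad\rho\Lambda_{j+1}=(1-\theta)\Lambda_j+\theta Y_j,
\end{equation}
where $Y_j=0$ in the window and $Y_j=U_j+\Lambda_j$ outside it. We claim that for some $t=O(\delta^2)$ it has an $N$-periodic solution with
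\begin{equation}\label{parab}
U_j+\Lambda_j=-\frac{a\omega}2(J^2-j^2)+O(\delta),\qquad-J\le j<J .
\end{equation}
Let $(\Lambda,t)\in[-\delta,\delta]^2$, and run \eqref{fol} for one period from $(U_{J-N},\Lambda_{J-N})=(0,\Lambda)$.

For $J-N\le j<-J$ the recursion is in its active mode. Substitution shows that this mode has the particular solution
\[
(U^\circ_j,\Lambda^\circ_j)=\re\left(\frac{(D,\,1-D)}{1+DE/a}\,\zeta e^{\ii\omega j}\right),
\]
for which $U_j^\circ=O(\delta^2a/\theta)$ and $\Lambda_j^\circ=S_j+O(\delta^2)$. At each step, the difference $X_j=(U_j-U_j^\circ,\Lambda_j-\Lambda_j^\circ)$ is multiplied by $P/\rho$, where
\[
P=\begin{bmatrix}1-h-a&-a\\\theta&1\end{bmatrix},\qquad\det P=1-h+(\theta-1)a\le1 .
\]
For $X=(X',X'')$ define
\[
Q(X)=\det[X,\ PX]=\theta X'^2+(h+a)X'X''+aX''^2 .
\]
Then $Q(PX)=\det P\cdot Q(X)$. Since $h+a\le2a\le\sqrt{a\theta}$, we have $Q(X)\asymp\theta X'^2+aX''^2$ for $X\ne0$. Initially $Q(X_{J-N})=O(a\delta^2)$, because $S_{J-N}=S_J=O(\delta)$. Also $\rho^{-2N}=O(1)$, because $1-\rho\le\pi/N$. Thus $Q(X_{-J})=O(a\delta^2)$. Since $S_{-J}=O(\delta)$ and $a\le\theta$, the solution enters the window with
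\[
U_{-J}=O(\delta),\qquad\Lambda_{-J}=O(\delta).
\]

In the window, $\Lambda_{j+1}=(1-\theta)\Lambda_j/\rho$. From $4a\le\theta\le1+\delta^2$ we get $|1-\theta|\le1-2a$, and $\rho\ge1-a$ then gives $|1-\theta|/\rho\le1-a$. Hence $\Lambda_j=O(\delta)$ throughout the window, and $\Lambda_J=O(\delta e^{-2/\delta})$.

For $U$, the factors $1/\rho$ and $((1-h)/\rho)^i$ with $0\le i\le2J$ are all $1+O(\delta)$. In the window, $S_i=\omega i+t+O(\delta^3)$ and $a\sum_i|S_i|=O(1)$. For $-J\le j\le J$ it follows that
\begin{equation}\label{Uj}
U_j=a\sum_{i=-J}^{j-1}S_i+O(\delta)=-\frac{a\omega}2(J^2-j^2)+a(j+J)t+O(\delta).
\end{equation}
In particular $U_J=2aJt+O(\delta)$. The affine map
\[
(\Lambda,t)\mapsto\left(\Lambda_J,\ t-\frac{U_J}{2aJ}\right)
\]
therefore has both components $O(\delta^2)$ on $[-\delta,\delta]^2$, and maps this square into itself. By Brouwer's theorem it has a fixed point. There $t=O(\delta^2)$ and $(U_J,\Lambda_J)=(0,\Lambda)$, so the solution extends periodically. Now \eqref{Uj} gives \eqref{parab}. We fix this $t$ and this solution.

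\textit{Step 2: the first harmonic.} For an $N$-periodic sequence $Z$, write $\widehat Z=\frac1N\sum_jZ_je^{-\ii\omega j}$, with the sum over one period. Put $W_j=U_j+\Lambda_j-Y_j$. This vanishes outside the window and is given by \eqref{parab} inside it.

The parabola in \eqref{parab} is even and vanishes at $j=-J$. Its contribution to $\widehat W$ is thus real and negative, of size $\asymp a\omega^2J^3\asymp\delta$. The remainder contributes $O(\delta J/N)=O(\delta^2)$ to the real part. It contributes only $O(\delta^3)$ to the imaginary part, since $|\sin\omega j|\le2\delta$ in the window. With $G=-\re\widehat W$ we obtain
\[
\widehat W=-G+O(\delta^3),\qquad G\asymp\delta .
\]
Taking first harmonics in \eqref{fol} gives $E\widehat U=a(\zeta/2-\widehat Y)$ and $\widehat W=\widehat U-D\widehat Y$. Hence
\[
\widehat U=\frac{\widehat W+D\zeta/2}{1+DE/a}.
\]
Since $\bar\zeta=\ii+O(\delta^2)$, this yields
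\begin{equation}\label{torque}
\bar\zeta\,\widehat U=-\ii G+\frac D2+O(\delta^3).
\end{equation}

\textit{Step 3: the constraint matrix and the wave.} Identify $\mathbb R^2$ with $\mathbb C$. For a weight $q\in[0,1]$, to be chosen in Step 4, define $K:\mathbb R^2\to\mathbb R^N$ by
\[
(Kv)_i=\sqrt{q/N}\,\re\left(\zeta e^{-\ii\omega i}v\right),\qquad\text{so that}\qquad
K^\T u=\sqrt{q/N}\sum_{i=1}^N\bar\zeta e^{\ii\omega i}u_i .
\]
Then $\|K\|^2=q|\zeta|^2/2\le1$. Set
\[
B=\begin{bmatrix}\I_2&-K^\T\\0&\I_N\end{bmatrix}\begin{bmatrix}2\sqrt{\us}\,\I_2&0\\0&\sqrt a\,\I_N\end{bmatrix}.
\]
The first factor and its inverse have norm at most $2$. By \eqref{hyp} we have $\theta\us\le\eta\omega^2$, so $4\us\le a$. Therefore $\us\I\le BB^\T\le4a\I$.

Give the two leading coordinates the joint index $0$, and the followers the indices $i=1,\dots,N$. Define
\begin{align*}
(x_0^k,\ \lambda_0^k,\ y_0^k)&=z^k\left(-2\sqrt{\us}/E,\ 1-D,\ 1\right),\\
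(\sqrt a\,x_i^k,\ \lambda_i^k,\ y_i^k)&=\sqrt{q/N}\,\rho^k\left(U_{k-i},\ \Lambda_{k-i},\ Y_{k-i}\right).
\end{align*}
We have $(B^\T y)_0=2\sqrt{\us}\,y_0$, $(B^\T y)_i=\sqrt a\,(y_i-(Ky_0)_i)$ and $(Ky_0^k)_i=\sqrt{q/N}\rho^kS_{k-i}$. By \eqref{fol} and the definitions of $D$ and $E$,
\[
x^{k+1}=(1-h)x^k-B^\T y^k,\qquad\lambda^{k+1}=(1-\theta)\lambda^k+\theta y^k .
\]
Also $|\xi^k|\ge|1-D|\rho^k\ge\frac12\rho^k$.

It remains to arrange that $y^k=\varPsi_k(Bx^k+\lambda^k)$. Since $(Bx)_i=\sqrt a\,x_i$, this holds for follower $i$ with diagonal entry $0$ when $k-i$ is in the window, and with entry $1$ otherwise. For the leading coordinates, the formula for $K^\T$ gives
\[
(Bx^k+\lambda^k)_0=\big(1+\Gamma(q)\big)y_0^k,\qquad\Gamma(q)=-\frac{4\us}E-D-q\bar\zeta\,\widehat U .
\]
If $\Gamma(q)$ is real and nonnegative, we can take both leading entries of $\varPsi_k$ equal to $1/(1+\Gamma(q))$.

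\textit{Step 4: the choice of $q$.} The function $\Gamma$ is affine in $q$, and \eqref{torque} gives
\begin{equation}\label{Gam}
\Gamma(q)=-\frac{4\us}E-\left(1+\frac q2\right)D+\ii qG+O(q\delta^3).
\end{equation}
By \eqref{sizes},
\[
\im D=\frac{\theta\im z}{|z-1+\theta|^2}\asymp\frac\omega\theta,\qquad
\left|\frac{4\us}E\right|\le\frac{8\us}\omega\le\frac{8\eta\omega}\theta .
\]
So $-\im\Gamma(0)\asymp\omega/\theta$, while the slope of $\im\Gamma$ is $G+O(\delta^2)\asymp\delta$. Hence $\im\Gamma$ vanishes at some $q\asymp\omega/(\theta\delta)$. This $q$ is $O(\delta)$ and so lies in $(0,1]$.

We now bound the real parts in \eqref{Gam} at this $q$. Since $\re(1-z)\ge r/2$ and $|z-1|^2\le4\eta^2a^2r\le\theta r/4$,
\[
-\re D=\frac{\theta\re(1-z)-|z-1|^2}{|z-1+\theta|^2}\ge\frac r{16\theta}.
\]
Since $\re E\le h$, the hypotheses \eqref{hyp} give
\[
\re\frac{4\us}E\le\frac{16h\us}{\omega^2}\le\frac{16\eta r}\theta,\qquad
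q\delta^3=O\left(\frac{\omega^2}{a\theta}\right)=O\left(\frac{\eta^2r}\theta\right).
\]
Therefore $\Gamma(q)\ge\frac r\theta\left(\frac1{16}-O(\eta)\right)>0$. $\hfill\blacksquare$

\section{Proof of Lemma 6}\label{AppL6}

A product of the maps $\Theta(h\I,\varPsi_j)$ is a convex combination of products taken at vertices. It thus suffices to treat the countably many finite words $(\varPsi_0,\dots,\varPsi_{k-1})$ of vertices. Write the primal variable as $X=(x,t)$, where the scalar $t$ corresponds to the zero column and serves as a clock.

For a given word, put $\lambda^0=0$ and $x^k=0$, and for $0\le j<k$ define
\begin{align*}
y^j&=\varPsi_j\mathbf1,&\lambda^{j+1}&=(1-\theta)\lambda^j+\theta y^j,\\
x^j&=B^{-1}(2y^j-\mathbf1-\lambda^j),&g^j&=(1-h)x^j-x^{j+1}-B^\T y^j .
\end{align*}
The vector $Bx^j+\lambda^j$ has entries $\pm1$, and its positive part is $y^j$. Since $|1-\theta|<1$, the vectors $g^j$ are bounded uniformly over all words.

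Let $\varrho>0$, and put $t^j=(1-h)^jt^0$ and $X^j=(x^j,t^j)$. Since $0<h<1$, we can choose the values $t^0$ of successive words so large that all the points $X^j$, over all words, are more than $2\varrho$ apart. Let $\Xi$ be a smooth function supported in the unit ball and equal to $1$ near the origin. Define
\[
f(X)=\frac h2|X|^2+\sum_{\text{words}}\ \sum_{j<k}(g^j)^\T(x-x^j)\,\Xi\!\left(\frac{X-X^j}\varrho\right).
\]
The sum is locally finite and its terms have disjoint supports. Its Hessian is bounded by $c/\varrho$, where $c$ depends only on $B$, $\theta$ and $\Xi$. For large $\varrho$ we therefore have $m\I\le\nabla^2f\le\ell\I$.

For $j<k$, the gradient near $X^j$ is $hX+(g^j,0)$. Hence $\varPhi(X^j,\lambda^j)=(X^{j+1},\lambda^{j+1})$, and $\varPhi$ is affine near $(X^j,\lambda^j)$. Its linear part there acts as $\Theta(h\I,\varPsi_j)$ on $(x,\lambda)$ and as $1-h$ on $t$. By the chain rule, the Jacobian of $\varPhi^k$ at $(X^0,\lambda^0)$ has the required product as a diagonal block. $\hfill\blacksquare$

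\end{document}
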